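# The minimax order of separation for subgroup recovery in high-dimensional functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for high-dimensional functional regression with subject-specific intercepts shows that some local minimizer of a fusion criterion has the true subgroups. It does not say when the subgroups can be found from data. We study this question for $n$ subjects and $p$ functional predictors, of which at most $q\le n$ are important, recorded with noise at mesh $1/m$. Suppose that the data are sub-Gaussian and log-concave, the correlation between predictors is well conditioned, there are at most $n/2$ subgroups, and $q\log(ep/q)=O(n)$. We prove that the minimax squared separation for exact recovery has order
$$\{1+q/m+q(q/n)^{a+2\nu-1}\}\log n,$$
where $a$ and $\nu$ are the polynomial decay exponents of the eigenvalues and the regression coefficients. A convex method attains this order when the number of subgroups is bounded and $q\log(pn)=o(n)$. For sub-Gaussian data we also obtain the oracle local minimizer under weaker growth conditions and with sharper rates than before, and give conditions under which it can be computed.

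*AMS 2020 subject classifications:* primary 62R10; secondary 62H30, 62C20.

*Keywords:* Exact recovery; Functional data analysis; High-dimensional functional predictors; Subgroup analysis.

## 1. Introduction

Functional linear regression relates a scalar response to random curves, and its theory for a homogeneous population is well developed. Hall and Horowitz [6] derived minimax rates for one predictor. Lian [14] and Kong et al. [12] selected among a fixed number of functional predictors. Guo et al. [5] obtained selection consistency and minimax prediction rates with a diverging number of important predictors. Yan and Yao [23,24] treated discretely observed curves, from sparse to dense designs.

For a heterogeneous population, Ma and Huang [17] introduced concave pairwise fusion of intercepts. He et al. [7] allowed high-dimensional factor covariates with a fixed number of subgroups, and Sun et al. [20] considered subgroup-specific functional effects. The work closest to ours is Zhang et al. [25], which combined fusion with functional principal component analysis (FPCA) and variable selection. Their Theorem 1 gives a local minimizer with the correct subgroups and predictors. With $K$ subgroups and truncation level $s_n$, it requires every subgroup size to be of larger order than $\{n(K+qs_n+q^2)\}^{1/2}$. Hence $K=o(n^{1/3})$ and $q=o(n^{1/2})$. It also requires $m\gg n^{5/4}$ measurements per curve.

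The existence of a good local minimizer does not make it identifiable from data. Stokell et al. [19] made this point about [17], noting that any estimator needs the intercepts to be separated by order $(\log n)^{1/2}$. Sharp thresholds are known for Gaussian mixtures without covariates [1,18]. To our knowledge, the separation needed in the presence of many functional predictors has not been determined.

This paper makes three contributions. First, we determine that separation up to constants. We assume sub-Gaussian, log-concave data with well-conditioned predictors, $q\le n$, and $q\log(ep/q)=O(n)$. One estimator attains the threshold for every unknown $K\le n/2$, all subgroup sizes, and every $m\ge1$. The threshold has the covariate-free order $(\log n)^{1/2}$ exactly when $q=O(\min\{m,n^{1-1/(a+2\nu)}\})$.

Second, we give a convex method that does not need log-concavity. It is optimal in order when a fixed fraction of the pairs of subjects share a subgroup and $q\log(pn)=o(n)$.

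Third, for sub-Gaussian curves we strengthen Theorem 1 of [25] for its own objective function. We remove the eigenvalue spacing condition, weaken the growth conditions, and eliminate $K$, the subgroup sizes and the term $q^2$ from the rate for the coefficient functions. Given sufficient separation and signal strength, our algorithm returns this local minimizer.

Section 2 describes the model and the methods, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Subgroup recovery for high-dimensional functional regression

### 2.1. Model

Let $x_i=(x_{i1},\dots,x_{ip})$ consist of centred continuous random curves on $[0,1]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$ and its powers, and $\|\cdot\|_2$ for the Euclidean norm. The model is
$$y_i=\mu_i^0+\langle x_i,b\rangle+\epsilon_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$
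The set $\mathcal A=\{j:b_j\ne0\}$ has at most $q$ elements, where $1\le q\le\min(n,p)$.

The intercepts are deterministic. Their distinct values $\alpha_1^0,\dots,\alpha_K^0$ define a partition $\mathcal G^0=\{g_1^0,\dots,g_K^0\}$, whose smallest member has size $|g^0_{\min}|$. Put
$$\Delta=\min_{k\ne l}|\alpha_k^0-\alpha_l^0|,\qquad \tau=\binom n2^{-1}\sum_{k=1}^K\binom{|g_k^0|}2,$$
with $\Delta=\infty$ if $K=1$. If $K\le n/2$, the Cauchy–Schwarz inequality gives $\tau\ge1/(2K)\ge1/n$.

We observe $y_i$ and $w_{ijl}=x_{ij}(t_{ijl})+e_{ijl}$. The design points are deterministic. For each $(i,j)$, every point of $[0,1]$ is within $1/m$ of some $t_{ijl}$, where $m$ is a positive integer.

Let $\Sigma_j$ be the covariance operator of $x_{ij}$, with eigenpairs $(v_{jk},\phi_{jk})$, and write $\|h\|_\Sigma^2=\sum_j\langle\Sigma_jh_j,h_j\rangle$. With the decay exponents $a$ and $\nu$ of condition (C2) below, define
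$$\gamma=a+2\nu-1,\qquad V(t)=1+\frac qm+q\Big(\frac qt\Big)^{\gamma}.\tag{2}$$

### 2.2. Estimation

Let $\hat x_{ij}(t)$ be the measurement at the design point nearest to $t$. FPCA on a set of subjects means computing the eigenpairs $(\hat v_{jk},\hat\phi_{jk})$ of the average of $\hat x_{ij}\otimes\hat x_{ij}$ over that set.

With FPCA on all subjects, put $\hat\xi_{ijk}=\langle\hat x_{ij},\hat\phi_{jk}\rangle$. The criterion analysed in [25] is
$$Q_n(\mu,\beta)=\frac12\sum_i\Big(y_i-\mu_i-\sum_j\sum_{k\le s_n}\hat\xi_{ijk}\beta_{jk}\Big)^2+\sum_{i<i'}P(|\mu_i-\mu_{i'}|,\lambda_1)+n\sum_jP(\|\beta_j\|_2,\lambda_2),$$
where $P(t,\lambda)=\lambda\int_0^t\{1-u/(a_\lambda\lambda)\}_+du$ and $a_\lambda$ is fixed. An estimate $\hat\beta$ gives $\hat b_j=\sum_{k\le s_n}\hat\beta_{jk}\hat\phi_{jk}$. The *oracle estimator* minimizes the squared loss with $\mu$ constant on each $g_k^0$ and $\beta_j=0$ for $j\notin\mathcal A$.

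To find $\mathcal G^0$, we first fit the regression without labels. Fix $V\ge V(n)$ and constants $A_0,\dots,A_3$, and set
$$s=\big\lfloor\{q/(A_1V)\}^{1/\gamma}\big\rfloor,\qquad \lambda=A_0\big[\{s+\log(pn)\}/n\big]^{1/2}.\tag{3}$$
Suppose $s\ge1$, and take disjoint sets of subjects $\mathcal F'$ and $\mathcal I$. With FPCA on $\mathcal F'$, define $z_i\in\mathbb R^{ps}$ by $z_{ijk}=\hat v_{jk}^{-1/2}\langle\hat x_{ij},\hat\phi_{jk}\rangle$, taken as zero if $\hat v_{jk}=0$. Let $r_i(\theta)=y_i-z_i^\top\theta$ and $\|\theta\|_{2,1}=\sum_j\|\theta_j\|_2$. We use one of two pilot estimators $\hat\theta$.

The *rank pilot* minimizes the convex function
$$\binom{|\mathcal I|}2^{-1}\sum_{i<i';\ i,i'\in\mathcal I}|r_i(\theta)-r_{i'}(\theta)|+\lambda\|\theta\|_{2,1}.\tag{4}$$
This is the rank dispersion of Jaeckel [10], penalized as in [15,22].

The *grid pilot* searches a finite set $\Theta$. Put $\omega=\{V/(qs)\}^{1/2}$. Then $\Theta$ consists of the $\theta\in(\omega\mathbb Z)^{ps}$ with at most $q$ nonzero blocks $\theta_j$ and
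$$\sum_j\sum_{k=l}^s\theta_{jk}^2\le A_2ql^{-\gamma},\qquad 1\le l\le s.$$
We accept $\theta$ if there is a set $B\subset\mathbb R$ with two properties:

- $B$ has at most $n/2$ points, which are at least $(V\log n)^{1/2}$ apart;
- at least $0.7n$ of the residuals $r_i(\theta)$, $i\in\mathcal I$, are within $A_2V^{1/2}$ of $B$.

The pilot is the first accepted point in a fixed ordering, or zero if there is none.

### 2.3. Computational algorithm

**Step 1.** Assign the subjects independently and uniformly to ten folds. For each fold $\mathcal F$, let $\mathcal F'$ be the next fold in cyclic order and $\mathcal I$ the union of the other eight. Compute the pilot and set $r_i=r_i(\hat\theta)$ for $i\in\mathcal F$. If $s=0$, set $r_i=y_i$.

**Step 2.** Sort $r_1,\dots,r_n$ and cut at every gap larger than $A_3(V\log n)^{1/2}$. This gives $\hat{\mathcal G}$.

**Step 3.** Recompute $z_i$ and $\lambda$ with $s_n$ in place of $s$, using FPCA on the first fold. Outside that fold, form by a fixed rule a maximal family of disjoint pairs within the members of $\hat{\mathcal G}$. Let $(\bar y_l,\bar z_l)$, $l\le N'$, be the differences within the pairs, and let $\tilde\theta$ minimize
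$$(2N')^{-1}\sum_l(\bar y_l-\bar z_l^\top\theta)^2+\lambda\|\theta\|_{2,1}.$$
Put $\hat{\mathcal A}=\{j:\sum_k\tilde\theta_{jk}^2/\hat v_{jk}>\lambda_2^2\}$.

**Step 4.** Compute the oracle estimator with $(\hat{\mathcal G},\hat{\mathcal A})$ in place of $(\mathcal G^0,\mathcal A)$.

**Remark 1.** Steps 1–2 use $q$, $m$, $V$ and the constants in the conditions below. They do not otherwise use $K$, $\Delta$ or the subgroup sizes. With the rank pilot, the algorithm needs only eigendecompositions, sorting and convex programs of polynomial size. The grid pilot is an exhaustive search.

## 3. Theoretical properties

The constants $C_0\ge1$, $a\ge2$ and $\nu>1$ are fixed. All other features of the model may change with $n$.

**(C1)** The $x_i$ are independent and identically distributed. For all $h$, $j$, $t$ and $t'$,
$$\mathrm E\langle x_i,h\rangle^2\ge C_0^{-1}\|h\|_\Sigma^2,\qquad \mathrm Ee^{\langle x_i,h\rangle}\le e^{C_0\|h\|_\Sigma^2/2},\qquad \mathrm E\{x_{ij}(t)-x_{ij}(t')\}^2\le C_0|t-t'|.$$

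**(C2)** $C_0^{-1}k^{-a}\le v_{jk}\le C_0k^{-a}$, and $b_j=\sum_k\beta_{jk}^0\phi_{jk}$ with $|\beta^0_{jk}|\le C_0k^{-\nu}$.

**(C3)** The errors $\epsilon_i$ and $e_{ijl}$ are independent of each other and of the curves. Each has moment generating function at most $e^{C_0t^2/2}$.

**(C4)** $1\le K\le n/2$.

**(C5)** Every finite collection of the variables $x_{ij}(t)$, $e_{ijl}$ and $\epsilon_i$ has a log-concave joint law.

**Remark 2.** The first two bounds in (C1) say that the predictors are jointly sub-Gaussian with well-conditioned correlation. This is stronger than the moment and eigenvalue conditions stated in [25], and (C3) adds independence of the errors. On the other hand, we need neither eigenvalue spacings nor differentiable curves. Condition (C5) holds for Gaussian data and is used only for the grid pilot.

**Theorem 1.** *Assume (C1)–(C4). There are constants $A_0,\dots,A_3$, depending only on $(C_0,a,\nu)$, such that*
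$$\Delta\ge3A_3(V\log n)^{1/2}\quad\text{implies}\quad\Pr(\hat{\mathcal G}=\mathcal G^0)\to1$$
*in each of the following cases.*

*(a) The grid pilot is used with $V=V(n)$, (C5) holds, and $q\log(ep/q)\le C_0n$.*

*(b) The rank pilot is used with $V=V(\tau_0^2n)$, where $0<\tau_0\le\tau$ and $q\log(pn)=o(\tau_0^2n)$.*

For the converse, take $\phi_1=1$ and $\phi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$, and let
$$x_{ij}=\sum_kk^{-a/2}\chi_{ijk}\phi_k,\qquad t_{ijl}=(l-1/2)/m,\quad 1\le l\le m.\tag{5}$$
All $\chi_{ijk}$, $e_{ijl}$ and $\epsilon_i$ are independent standard normal. Let $\mathcal M(\Delta)$ be the family of these models in which $|\beta^0_{jk}|\le k^{-\nu}$, $b_j=0$ for $j>q$, and there are two subgroups of size at least $n/3$ with intercepts $\pm\Delta/2$. They satisfy (C1)–(C5) once $C_0$ exceeds an absolute constant.

**Theorem 2.** *There is $c_0>0$, depending only on $(a,\nu)$, such that if $0<\Delta^2\le c_0V(n)\log n$, then*
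$$\sup_{\tilde{\mathcal G}}\ \inf_{\mathcal M(\Delta)}\Pr(\tilde{\mathcal G}=\mathcal G^0)\to0,$$
*where the supremum is over all estimators.*

**Remark 3.** Theorems 1(a) and 2 show that $V(n)\log n$ is the minimax order of $\Delta^2$ on the class in Theorem 1(a). The three terms in (2) come from the response noise, the measurement of each subject's own curves, and the part of $b$ that $n$ subjects cannot determine. The proof shows that the third term remains even if the curves and the errors $\epsilon_i$ are observed exactly. That unestimated signal acts as noise is familiar from dense linear regression [3].

**Remark 4.** Theorem 1(b) is optimal in order whenever $V(\tau_0^2n)=O\{V(n)\}$. This includes bounded $K$, with $\tau_0$ constant. It also includes the growth conditions of [25] when $\log p=O(q+s_n)$. Indeed, $\tau_0=(|g^0_{\min}|-1)/(n-1)$ then satisfies $\tau_0^2n\gg qs_n+q^2$ with $s_n\gg\log n$, so Theorem 1(b) applies with $V\to1$. The effective sample size $\tau^2n$ parallels regression with oblivious outliers [2,4], with pairs from different subgroups acting as the outliers.

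We now return to $Q_n$. Define
$$R_n=q\big(s_n/n+s_n^{-\gamma}+1/m\big),\qquad L_n=s_n^aR_n.$$

**(C6)** $L_n\to0$, and the tuning parameters satisfy:

(i) $\lambda_1^2\gg(\log n+qL_n)/|g^0_{\min}|^2$ and $\Delta^2\gg\lambda_1^2+\{\log(eK)+qL_n\}/|g^0_{\min}|$;

(ii) $1\gg\lambda_2^2\gg R_n+(\log p)/n$ and $\min_{j\in\mathcal A}\|b_j\|^2\gg\lambda_2^2+L_n$.

**Theorem 3.** *Under (C1)–(C4) and (C6), the oracle estimator $(\hat\mu,\hat\beta)$ is a strict local minimizer of $Q_n$ with probability tending to one. Moreover:*

*(i) its intercepts induce the partition $\mathcal G^0$ with probability tending to one;*

*(ii) $\Pr(\{j:\hat b_j\ne0\}=\mathcal A)\to1$;*

*(iii) $\|\hat b-b\|_\Sigma^2=O_p(R_n)$, $\|\hat b-b\|^2=O_p(L_n)$, and $\|\hat\mu-\mu^0\|_2^2=O_p(K+nR_n)$.*

**Theorem 4.** *Assume (C6), the hypotheses of Theorem 1(a) or 1(b) including the bound on $\Delta$, and $\lambda_2^2\gg L_n+qs_n^a\log(pn)/n$. Then, with probability tending to one, Steps 1–4 return the local minimizer of Theorem 3.*

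**Remark 5.** The growth conditions of [25] imply (C4) and (C6). They include $s_n^{2\nu-1}\gg n$ and $m\gg n^{5/4}$, so $R_n=O(qs_n/n)$. With $\delta_n^2=n(K+qs_n+q^2)/|g^0_{\min}|^2$, they also include $\lambda_1^2\gg\delta_n^2$ and $\lambda_2^2\gg s_n^a\delta_n^2+(\log p)/n$. Together with their signal conditions, these give (C6).

The squared rate in [25] is $\delta_n^2\ge K^2(K+qs_n+q^2)/n$. Theorem 3 replaces it by $qs_n/n$ for the coefficients, where $\|\cdot\|_\Sigma$ is the basis-free form of their rescaled norm. For the $K$ distinct intercepts it gives $(K+qs_n)/|g^0_{\min}|$.

Theorem 3 also permits $s_n\asymp n^{1/(a+2\nu)}$, which [25] excludes. If $m\ge n^{\gamma/(\gamma+1)}$, this choice gives $L_n\asymp qn^{-(2\nu-1)/(a+2\nu)}$, which is the rate of [6] for each important predictor.

## 4. Conclusions

Under (C1)–(C5) and $q\log(ep/q)=O(n)$, we have determined the order of the separation needed to recover subgroups in high-dimensional functional regression. It depends on the number of important predictors and on the sampling frequency. It is the same for two balanced subgroups as for up to $n/2$ subgroups of arbitrary sizes.

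We have not identified the sharp constant, treated $q\log(ep/q)\gg n$, or adapted to unknown $q$ and $\gamma$. We do not claim that the dependence on $m$ in Theorem 3(iii) is optimal. It is also open whether an efficient method attains the threshold when $\tau$ is small and $q$ is large. The results of [2] suggest a computational obstacle.

## Appendix A. Auxiliary lemmas

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $(C_0,a,\nu)$ unless stated otherwise. We write w.h.p. for "with probability tending to one" and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm [21].

A random element $\zeta$ of a Hilbert space is *$T$-sub-Gaussian* if $\mathrm Ee^{\langle\zeta,h\rangle}\le e^{\langle Th,h\rangle/2}$ for all $h$. We use two published inequalities.

**(F1)** If $\zeta$ is $T$-sub-Gaussian, then $\Pr(\|\zeta\|^2>2\operatorname{tr}T+3\|T\|t)\le e^{-t}$. This follows from [8] by finite-dimensional projection.

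**(F2)** Let $\zeta$ be centred with covariance $\Gamma$ and $\|\langle\zeta,h\rangle\|_{\psi_2}^2\le C\langle\Gamma h,h\rangle$ for all $h$. Let $\hat\Gamma$ be the empirical second moment of $N$ independent copies. For $t\ge1$ and $u=(\operatorname{tr}\Gamma/\|\Gamma\|+t)/N$, we have $\|\hat\Gamma-\Gamma\|\le C'\|\Gamma\|(u^{1/2}+u)$ with probability at least $1-e^{-t}$ [11, Theorem 9].

**Lemma 1.** *The error $u_i=\hat x_i-x_i$ is $T_i$-sub-Gaussian, where $T_i$ is block diagonal and each of its $p$ blocks has trace at most $C$ and norm at most $C/m$.*

**Proof.** Write $u_{ij}=d_{ij}+\sum_le_{ijl}1_{J_{ijl}}$. Here the cells $J_{ijl}$ partition $[0,1]$ and have length at most $2/m$, and $d_{ij}$ is the noiseless interpolation error. The second term is sub-Gaussian with block $C_0\sum_l1_{J_{ijl}}\otimes1_{J_{ijl}}$, which has trace $C_0$ and norm at most $2C_0/m$.

By the increment bound in (C1), $\mathrm E\|d_{ij}\|^2\le C_0/m$, and $\langle d_{ij},h_j\rangle$ is a mean-square limit of variables $\langle x_{ij},h_j'\rangle$. By (C1) and Fatou's lemma, $d_i$ is sub-Gaussian with blocks $C_0\operatorname{Cov}(d_{ij})$. The two terms are independent, so the operators add. □

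Fix a set of $N\ge n/20$ subjects. Define $Xh=N^{-1/2}(\langle x_i,h\rangle)_i\in\mathbb R^N$, define $U$ in the same way from the $u_i$, and put $W=X+U$. Let $P_Z$ be the projection of $\mathbb R^n$ onto the vectors that are constant on each $g_k^0$. Write
$$\|h\|_{(s)}^2=\|h\|_\Sigma^2+s^{-a}\|h\|^2.$$
In this appendix, $s$ is any positive integer.

**Lemma 2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $S\subset\{1,\dots,p\}$ and $s^a(1/m+|S|/n)\le c_\eta$, then with probability at least $1-3e^{-c_\eta n}$, all $h$ supported on $S$ satisfy*
$$\|Uh\|_2^2\le C(1/m+|S|/n)\|h\|^2,\tag{A.1}$$
$$c\|h\|_\Sigma-\eta s^{-a/2}\|h\|\le\|Mh\|_2\le C\|h\|_\Sigma+\eta s^{-a/2}\|h\|,\qquad M\in\{X,W\}.\tag{A.2}$$
*For the full sample, (A.2) also holds for $M=(I-P_Z)W$. The constants $c,C$ do not depend on $\eta$.*

**Proof.** For a unit vector $f\in\mathbb R^N$, Lemma 1 and (F1) give $\|\sum_if_iu_{iS}\|^2\le C(|S|+N/m)$, except with probability $e^{-3N}$. A $1/2$-net of the sphere with at most $5^N$ points gives (A.1).

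The vector $((\Sigma_j+s^{-a}I)^{-1/2}x_{ij})_{j\in S}$ has covariance of norm at most $C_0$. Its trace is
$$\sum_{j\in S}\sum_k\frac{v_{jk}}{v_{jk}+s^{-a}}\le C|S|s\le Cc_\eta n.$$
By (F2) with $t=c_\eta n$,
$$\big|\|Xh\|_2^2-\mathrm E\langle x_1,h\rangle^2\big|\le Cc_\eta^{1/2}\|h\|_{(s)}^2.$$
With (C1) and (A.1), this proves (A.2) for small $c_\eta$.

For the last claim, choose at least $(n-K)/2\ge n/4$ disjoint pairs within subgroups. Their normalized contrasts are orthonormal and orthogonal to the range of $P_Z$. Hence
$$\|(I-P_Z)Xh\|_2^2\ge n^{-1}\sum_{\text{pairs}}\langle(x_i-x_{i'})/\sqrt2,h\rangle^2.$$
Apply (F2) to these independent differences and use (A.1) again. The upper bound is immediate. □

Let $\hat P_{jl}$ project onto $\hat\phi_{j1},\dots,\hat\phi_{jl}$, computed from the same $N$ subjects. The next lemma avoids eigenvalue spacings. For related bounds in principal component regression, see [9].

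**Lemma 3.** *There is $c_*>0$ such that, if $s^a(1/m+1/n)\le c_*$, then for each $j$ the following hold on an event $E_j$ of probability at least $1-3e^{-c_*n}$.*

*(a) $\|Wh\|_2\asymp\|h\|_\Sigma\asymp\|h\|_{(s)}$ for $h$ in the range of $\hat P_{js}$.*

*(b) $\|(I-\hat P_{jl})b_j\|_{(l)}^2\le C(l^{-\gamma}+1/m+Y_j^2)$ for $1\le l\le s$, where $Y_j$ is a function of these subjects' curves with $\mathrm EY_j^2\le C/n$.*

**Proof.** Let $E_j$ be the event of Lemma 2 for $S=\{j\}$ and a small fixed $\eta$, and drop the index $j$. By (A.2) and the Courant–Fischer theorem, $\hat v_s\ge cs^{-a}$ and $\hat v_{l+1}\le C_1l^{-a}$ for $l\le s$. On the range of $\hat P_s$ we thus have $s^{-a/2}\|h\|\le C\|Wh\|_2$. Substituting this in (A.2) proves (a).

Put $Q=I-\hat P_l$. Since $\|WQ\|^2\le C_1l^{-a}$, (A.2) gives $\|Qb\|_{(l)}\le Cl^{-a/2}\|Qb\|$. The indices with $v_k<2C_1l^{-a}$ satisfy $k\ge cl$, so together they contribute at most $Cl^{1/2-\nu}$ to $\|Qb\|$.

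For any other $k$, the spectrum of $W^*W$ on the range of $Q$ lies in $[0,v_k/2]$. Using $W^*W=W^*U+U^*X+X^*X$, we get
$$\frac{v_k}2\|Q\phi_k\|\le\|Q(W^*W-\Sigma)\phi_k\|\le\|U\|\big(\|WQ\|+\|X\phi_k\|_2\big)+\|(X^*X-\Sigma)\phi_k\|.$$
Each of $\|WQ\|$, $\|X\phi_k\|_2$ and $l^{-a/2}$ is at most $Cv_k^{1/2}$. Therefore
$$l^{-a/2}\|Q\phi_k\|\le C\big\{\|U\|+v_k^{-1/2}\|(X^*X-\Sigma)\phi_k\|\big\}.$$
Multiply by $|\beta_k^0|$, sum over $k$, and use (A.1). This gives (b) with
$$Y=n^{-1/2}+\sum_kk^{-\nu}v_k^{-1/2}\|(X^*X-\Sigma)\phi_k\|.$$
Finally, $\mathrm E\|(X^*X-\Sigma)\phi_k\|^2\le N^{-1}\mathrm E(\langle x,\phi_k\rangle^2\|x\|^2)\le Cv_k/n$. Minkowski's inequality and $\nu>1$ give $\mathrm EY^2\le C/n$. □

Now let the $N$ subjects form $\mathcal F'$. Define $h(\theta)$ by $h_j(\theta)=\sum_{k\le s}\theta_{jk}\hat v_{jk}^{-1/2}\hat\phi_{jk}$, so that $z_i^\top\theta=\langle\hat x_i,h(\theta)\rangle$. Define $\theta^*$ by $h(\theta^*)=b^*:=(\hat P_{js}b_j)_j$, and put $D=q/m+\sum_{j\in\mathcal A}Y_j^2$. Since $\theta^*$ is supported on $\mathcal A$,
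$$\|\theta^*+\delta\|_{2,1}-\|\theta^*\|_{2,1}\ge\|\delta\|_{2,1}-2q^{1/2}\|\delta\|_2.\tag{A.3}$$

**Lemma 4.** *Let $s^a(1/m+1/n)\le c_*$, with $c_*$ decreased if necessary. Condition on the subjects in $\mathcal F'$, and suppose that all $E_j$ occur. The following hold for subjects outside $\mathcal F'$.*

*(a) $\|h(\theta)\|_{(s)}+\|z_i^\top\theta\|_{\psi_2}\le C\|\theta\|_2$ and $\mathrm E|z_i^\top\theta|\ge c_1\|\theta\|_2$ for a constant $c_1>0$.*

*(b) $y_i=\mu_i^0+z_i^\top\theta^*+\kappa_i+\epsilon_i$, where $z_i$ and $\kappa_i$ are centred, and for $1\le l\le s$,*
$$\|b^*-b\|_{(s)}^2+\|\kappa_i\|_{\psi_2}^2\le C(qs^{-\gamma}+D),\qquad\sum_j\sum_{k=l}^s\theta_{jk}^{*2}\le C(ql^{-\gamma}+D).$$

*(c) Fix $N'\ge n/10$ disjoint pairs. Let $\bar z_l$ be the difference of the $z_i$ in pair $l$, and let $o_l$ be any function of that pair's variables. Put $\rho=\log(pn)$ and*
$$G(t)=\sup_{\|\delta\|_{2,1}\le t}\Big|\frac1{N'}\sum_l(1-\mathrm E)\big(|o_l-\bar z_l^\top\delta|-|o_l|\big)\Big|.$$
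*If $A_0$ is large enough and $\lambda$ is as in (3), then $\{\mathrm EG(t)^\rho\}^{1/\rho}\le\lambda t/(2e)$.*

**Proof.** (a) We have $\|Wh_j(\theta)\|_2=\|\theta_j\|_2$, so Lemma 3(a) gives $\|h(\theta)\|_\Sigma\asymp\|h(\theta)\|_{(s)}\asymp\|\theta\|_2$. By Lemma 1, $\|\langle u_i,h(\theta)\rangle\|_{\psi_2}\le Cc_*^{1/2}\|\theta\|_2$. For small $c_*$, (C1) shows that the $L^2$ and $\psi_2$ norms of $z_i^\top\theta$ both have order $\|\theta\|_2$. Hölder's inequality then bounds the $L^1$ norm from below.

(b) Here $\kappa_i=\langle x_i,b-b^*\rangle-\langle u_i,b^*\rangle$ and $\|b^*\|^2\le Cq$. Lemmas 1 and 3(b) give the first bound. The left side of the second is at most $\sum_j\|W(I-\hat P_{j,l-1})b_j\|_2^2$, with $\hat P_{j0}=0$. Apply (A.2), followed by Lemma 3(b) if $l\ge2$.

(c) The maps $u\mapsto|o_l-u|-|o_l|$ are contractions that vanish at zero. Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] bound the $L^\rho$ norm of $G(t)$ by that of
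$$4t\max_j\Big\|\frac1{N'}\sum_l\sigma_l\bar z_{lj}\Big\|_2,$$
where the $\sigma_l$ are independent signs. Each average is $(C/n)I_s$-sub-Gaussian. By (F1), its norm has $L^\rho$ norm at most $C\{(s+\rho)/n\}^{1/2}$. The maximum costs a factor $p^{1/\rho}\le e$. □

## Appendix B. Proof of Theorem 1

We choose $A_0,A_1,A_2,A_3\ge1$ in this order, each sufficiently large. Generic constants may now depend on those already chosen, but $c_1$ and $c_*$ do not.

If $s=0$, then $q<A_1V$ and $\|y_i-\mu_i^0\|_{\psi_2}\le CV^{1/2}$, so Step 4 below applies directly. Assume $s\ge1$.

**Step 1: reduction.** W.h.p. every fold has between $0.09n$ and $0.11n$ members. Let $M_0\ge n/2$ be the number of pairs within subgroups. The number of them inside $\mathcal I$ has mean $0.64M_0$ and variance at most $2M_0\max_k|g_k^0|\le CM_0^{3/2}$. So w.h.p. their fraction $\tau'$ among the pairs in $\mathcal I$ is at least $\tau/2$. Condition on such folds.

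From (3) and $V\ge\max(1,q/m)$,
$$A_1V\le qs^{-\gamma}\le2^\gamma A_1V,\qquad s^a\le s^\gamma\le\min(m,n)/A_1.$$
Thus Lemma 3 applies. In case (a), $q\ge A_1$ gives $\log p\le\log n+C_0n/A_1$. In case (b), $\log p=o(n)$. In both cases all $E_j$ occur w.h.p.

Since $V\ge V^{1/(\gamma+1)}\ge n^{1/(\gamma+1)}q/n$, Markov's inequality gives $D\le2V$ w.h.p. Condition on $\mathcal F'$, and put $\zeta_i=\kappa_i+\epsilon_i$. Lemma 4 yields
$$\|\zeta_i\|_{\psi_2}\le CV^{1/2},\qquad\sum_j\sum_{k=l}^s\theta_{jk}^{*2}\le Cql^{-\gamma}.\tag{B.1}$$
We show that each pilot satisfies, w.h.p.,
$$\|\hat\theta-\theta^*\|_2\le CV^{1/2},\tag{B.2}$$
with $C$ independent of $A_3$.

**Step 2: the grid pilot.** Round $\theta^*$ towards zero to obtain $\theta^\circ\in(\omega\mathbb Z)^{ps}$. Then $\|\theta^\circ-\theta^*\|_2^2\le V$, and $\theta^\circ\in\Theta$ by (B.1) for large $A_2$. The variables $r_i(\theta^\circ)-\mu_i^0$ are independent with second moments at most $CV$. For large $A_2$, each exceeds $A_2V^{1/2}$ in modulus with probability at most $0.01$. Hence w.h.p. $\theta^\circ$ is accepted, with $B=\{\alpha_k^0\}$.

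Next we count $\Theta$. Fix a set of $q$ blocks and a dyadic range $2^l\le k<2^{l+1}$ with $2^l\le s$. This involves at most $d=q2^l$ coordinates. On them the integer vector $\theta/\omega$ has squared norm at most $Cd(s/2^l)^{\gamma+1}$. By volume comparison, a ball of radius $Rd^{1/2}$ in $\mathbb R^d$ with $R\ge1$ contains at most $(CR)^d$ integer points. Therefore
$$\log|\Theta|\le q\log(ep/q)+Cq\sum_{2^l\le s}2^l\{1+\log(s/2^l)\}\le C_0n+Cqs\le Cn.\tag{B.3}$$
The last step uses $s\le n/q$, which follows from $V\ge q(q/n)^\gamma$.

Now fix $\theta\in\Theta$ with $\|\theta-\theta^*\|_2>MV^{1/2}$, where $M$ is a large constant. The residuals $r_i(\theta)$, $i\in\mathcal I$, are independent. By Lemma 4(a) and (B.1), their standard deviations are at least $cMV^{1/2}$. They are log-concave by (C5), since linear maps and weak limits preserve log-concavity.

A log-concave density $f$ on the line is unimodal and bounded by the reciprocal of its standard deviation [16, Lemma 5.5]. By monotonicity on either side of the mode, the sum of $f$ over a $d_0$-separated set is at most $2\sup f+1/d_0$. Put $t=A_2V^{1/2}$ and $d_0=(V\log n)^{1/2}/2$. For every $d_0$-separated set $B'$, integration over shifts gives
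$$\Pr\{\operatorname{dist}(r_i(\theta),B')\le2t\}\le4t(2\sup f+1/d_0)\le C/M+C(\log n)^{-1/2}.\tag{B.4}$$

Suppose that $\theta$ is accepted. For each point of $B$ that has a residual within $t$, choose one such subject, and call the chosen set $J$. The residuals in $J$ are $d_0$-separated for large $n$. At least $0.7n-n/2=n/5$ other subjects, forming a set $J'$, have residuals within $2t$ of them.

There are at most $3^n$ choices of $(J,J')$. For each choice, condition on the residuals in $J$ and apply (B.4) independently on $J'$. By (B.3), the probability that any such $\theta$ is accepted is at most
$$e^{Cn}3^n\{C/M+C(\log n)^{-1/2}\}^{n/5}.$$
This tends to zero for large $M$, which proves (B.2).

**Step 3: the rank pilot.** Let $H(\delta)$ be the first term of (4) at $\theta^*+\delta$ minus its value at $\theta^*$. For a pair of subjects, let $\bar\mu$, $\bar\zeta$ and $\bar z$ denote the differences.

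If $\bar\mu=0$, the pair's expected contribution to $H$ is at least
$$\mathrm E|\bar z^\top\delta|-2\mathrm E|\bar\zeta|\ge c_1\|\delta\|_2-CV^{1/2}.$$
If $\bar\mu\ne0$, Jensen's inequality shows that it is at least
$$|\bar\mu|-\mathrm E|\bar\mu+\bar\zeta|\ge-2\mathrm E(|\bar\zeta|-\Delta)_+\ge-V^{1/2}/n,$$
by (B.1) and large $A_3$. Since $\tau'\ge1/(2n)$,
$$\mathrm EH(\delta)\ge\tau'(c_1\|\delta\|_2-C_2V^{1/2}).\tag{B.5}$$

The choice $V=V(\tau_0^2n)$ gives $qs\le A_1^{-1/\gamma}\tau_0^2n$, and so $q\lambda^2\le A_0^2\{A_1^{-1/\gamma}+o(1)\}\tau_0^2$. For large $A_1$, we have $2\lambda q^{1/2}\le c_1\tau'/2$. Define
$$\mathcal N(\delta)=c_1\tau'\|\delta\|_2/2+\lambda\|\delta\|_{2,1},\qquad R=4C_2\tau'V^{1/2}.$$

An average over all pairs is the mean, over all maximum matchings of $\mathcal I$, of the average over the matched pairs. Lemma 4(c), Minkowski's inequality and Markov's inequality therefore give
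$$\sup_{\|\delta\|_{2,1}\le R/\lambda}|H(\delta)-\mathrm EH(\delta)|\le R/2$$
with probability at least $1-1/n$. On this event, (A.3) and (B.5) show that whenever $\mathcal N(\delta)=R$, the value of (4) at $\theta^*+\delta$ exceeds its value at $\theta^*$ by at least $R-R/4-R/2>0$. By convexity, every minimizer satisfies $\mathcal N(\hat\theta-\theta^*)<R$. This proves (B.2).

**Step 4: clustering.** The pilot does not use $\mathcal F$. Given the other folds and (B.2), each $i\in\mathcal F$ satisfies
$$\|r_i-\mu_i^0\|_{\psi_2}=\|\zeta_i-z_i^\top(\hat\theta-\theta^*)\|_{\psi_2}\le CV^{1/2}.$$
A union bound over subjects and folds gives $\max_i|r_i-\mu_i^0|\le A_3(V\log n)^{1/2}/2$ w.h.p. Residuals in one subgroup then differ by at most $A_3(V\log n)^{1/2}$. Residuals in different subgroups differ by at least twice that amount. Hence $\hat{\mathcal G}=\mathcal G^0$. □

## Appendix C. Proof of Theorem 2

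Let $\mu_i^0=\sigma_i\Delta/2$ with independent uniform signs. W.h.p. both subgroups have at least $n/3$ members. Below we choose a prior on $b$ and reveal some additional information. Call $i$ *ambiguous* if reversing $\sigma_i$ does not decrease the posterior probability of the true sign vector.

It suffices to show that the number of ambiguous subjects tends to infinity in probability. Indeed, the posterior probability $\Pi(\sigma)$ of the truth then tends to zero in probability. For any estimator $\tilde\sigma$ and any $\eta>0$,
$$\Pr(\tilde\sigma=\sigma)\le\eta+\Pr\{\Pi(\sigma)>\eta\}.$$
A partition corresponds to at most two sign vectors, so the theorem follows. Passing to subsequences leaves two cases.

**Case 1: $1+q/m\ge V(n)/2$.** Take $b_j=\phi_1$ for $j\le q$, and reveal all $\chi_{ijk}$ with $k\ge2$. Given these and the measurements $w_{ijl}$, the $\chi_{ij1}$ are independent and normal, with known means and variance $1/(m+1)$. After subtracting a known quantity, $y_i$ equals $\sigma_i\Delta/2+v^{1/2}\zeta_i$. Here the $\zeta_i$ are independent standard normal, and $v=1+q/(m+1)\ge V(n)/4$.

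Put $\delta=\Delta/v^{1/2}\le2(c_0\log n)^{1/2}$. Reversing $\sigma_i$ changes the log posterior by $-\delta\sigma_i\zeta_i-\delta^2/2$. If $c_0\le1$, every $i$ with $-\sigma_i\zeta_i\ge(\log n)^{1/2}$ is ambiguous. The number of these subjects tends to infinity in probability.

**Case 2: $q(q/n)^\gamma\ge V(n)/2$.** Put $s=\lceil2n/q\rceil$, $d=qs\in[2n,3n]$ and $\omega=s^{-a/2-\nu}$. For $j\le q$ and $k\le s$, take $\beta^0_{jk}=\omega k^{a/2}\theta_{jk}$, and set the other coefficients to zero. The $d$ coordinates of $\theta$ are independent with density $f(t)\propto(1-t^2)^8$ on $(-1,1)$. Then $|\beta^0_{jk}|\le k^{-\nu}$, and
$$y=\sigma\Delta/2+\omega G\theta+\epsilon,$$
where $G$ is an $n\times d$ standard Gaussian matrix. Since $d\omega^2=qs^{-\gamma}\ge3^{-\gamma}V(n)/2$, the number $\delta=\Delta/(\omega d^{1/2})$ is at most $C(c_0\log n)^{1/2}$.

Reveal the curves, $\epsilon$, and the projection of $\theta$ on the kernel of $G$. Each sign vector now determines one compatible value of $\theta$. The Jacobian of this correspondence does not depend on the signs, so the posterior weight is proportional to the prior density at that value.

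Reversing $\sigma_i$ replaces $\theta$ by $\theta+\delta t_i$, where $t_i$ is column $i$ of $d^{1/2}G^\top(GG^\top)^{-1}\operatorname{diag}(\sigma)$. The change in log posterior is
$$\ell_i=\sum_{l\le d}\{\log f(\theta_l+\delta t_{il})-\log f(\theta_l)\}.$$

The singular values of $G$ lie in $[d^{1/2}-n^{1/2}-u,\ d^{1/2}+n^{1/2}+u]$ with probability at least $1-2e^{-u^2/2}$ [21, Corollary 5.35]. So w.h.p. the Gram matrix $\Lambda=(t_i^\top t_{i'})$ has spectrum in $[c,C]$. By rotation invariance, $(t_1,\dots,t_n)=O\Lambda^{1/2}$, where $O$ is a uniformly distributed orthonormal frame independent of $(\Lambda,\theta)$.

Put $\psi_l=(\log f)'(\theta_l)$ and $M_l=(1-|\theta_l|)^{-2}$. We have $\Pr(1-|\theta_l|<u)\le Cu^9$. A union bound and the law of large numbers give, w.h.p.,
$$\max_lM_l\le d^{1/4},\qquad\sum_lM_l\le Cd,\qquad\|\psi\|_2^2\ge cd.$$
Each $t_i/\|t_i\|_2$ is uniform on the sphere, hence $(C/d)I_d$-sub-Gaussian, and is independent of $\theta$. By (F1) and union bounds, w.h.p.,
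$$\max_{i,l}|t_{il}|\le C(\log n/d)^{1/2},\qquad\max_i\sum_lM_lt_{il}^2\le C.$$
In particular, $\delta|t_{il}|\le(1-|\theta_l|)/2$. Since $(\log f)''(t)\ge-32(1-|t|)^{-2}$, Taylor's theorem gives
$$\ell_i\ge\delta(\psi^\top t_i-C_3\delta)\quad\text{for all }i.\tag{C.1}$$

Given $(\Lambda,\theta)$, the vector $(\psi^\top t_i)_i$ has the law of
$$(\|\psi\|_2/\|\chi\|_2)\,\Lambda^{1/2}(\chi_1,\dots,\chi_n)^\top,\qquad\chi\sim N(0,I_d).$$
The scalar factor is w.h.p. at least $c$. The remaining Gaussian vector can be represented as $c^{1/2}\chi'+\chi''$, where $\chi'$ is standard normal and $\chi''$ is an independent centred Gaussian vector with bounded variances.

For each fixed $J$, the $J$ largest coordinates of $\chi'$ exceed $(\log n)^{1/2}$ w.h.p., and $\chi''$ is $O_p(1)$ at those coordinates. Hence, for a constant $c_3>0$, the number of $i$ with $\psi^\top t_i\ge c_3(\log n)^{1/2}$ tends to infinity in probability. For small $c_0$, (C.1) shows that all these subjects are ambiguous. □

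## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** As in [17,25], we first study the oracle estimator and then verify local minimality. Use the full sample, and write $s=s_n$.

**Step 1.** Since $s^a(1/m+q/n)\le L_n\to0$, w.h.p. the conclusions of Lemma 2 hold for $S=\mathcal A$, and those of Lemma 3 hold for all $j\in\mathcal A$. Let $\mathcal H$ be the product of the ranges of $\hat P_{js}$ over $j\in\mathcal A$. Taking $\eta$ small gives
$$\|(I-P_Z)Wh\|_2\ge c\|h\|_{(s)},\qquad h\in\mathcal H.\tag{D.1}$$
In particular, the oracle design has full column rank.

By Lemma 3(b), $\|b^*-b\|_{(s)}^2=O_p(R_n)$. Write
$$n^{-1/2}(y-\mu^0)=Wb^*+\kappa+n^{-1/2}\epsilon,\qquad\kappa=W(b-b^*)-Ub.$$
By (A.2) and $\mathrm E\|Ub\|_2^2\le Cq/m$, we have $\|\kappa\|_2^2=O_p(R_n)$.

The vector $(I-P_Z)W(\hat b-b^*)$ is the projection of $\kappa+n^{-1/2}\epsilon$ on a space that has dimension at most $qs$ and is independent of $\epsilon$. Its squared norm is therefore $O_p(R_n)$. By (D.1), $\|\hat b-b\|_{(s)}^2=O_p(R_n)$, which gives the first two bounds in (iii).

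Put $f_i=\epsilon_i-\langle u_i,b\rangle-\langle\hat x_i,\hat b-b\rangle$. Then $\hat\mu-\mu^0=P_Zf$, and the residual vector is $\hat e=(I-P_Z)f$. Since $\mathrm E\|P_Z\epsilon\|_2^2\le C_0K$, (A.2) gives the third bound in (iii).

For a fixed set $g$ of subjects, $|g|^{-1/2}\sum_{i\in g}(\epsilon_i-\langle u_i,b\rangle)$ has bounded $\psi_2$ norm, because $q/m\to0$. Also, $|g|^{-1/2}\sum_{i\in g}\hat x_{i\mathcal A}$ is $T$-sub-Gaussian with $\operatorname{tr}T\le Cq$ and $\|T\|\le C$. By (F1) and $\|\hat b-b\|^2=O_p(L_n)$, any deterministic family of $J$ sets satisfies
$$\max_g|g|^{-1}\Big(\sum_{i\in g}f_i\Big)^2=O_p\{\log(eJ)+qL_n\}.$$
Apply this to the subgroups and to the singletons. By (C6)(i),
$$\max_i|\hat\mu_i-\mu_i^0|=o_p(\Delta),\qquad\max_i|\hat e_i|=o_p(\lambda_1|g^0_{\min}|).\tag{D.2}$$
By (C6), w.h.p. the fitted intercepts of different subgroups differ by more than $a_\lambda\lambda_1$, and $\|\hat\beta_j\|_2=\|\hat b_j\|>a_\lambda\lambda_2$ for all $j\in\mathcal A$. This proves (i) and (ii).

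**Step 2.** Let $\hat\xi_j$ be the $n\times s$ score matrix of predictor $j$. By (F1) and $\log p=o(n)$, w.h.p. $\operatorname{tr}(\hat\xi_j^\top\hat\xi_j)\le\sum_i\|\hat x_{ij}\|^2\le Cn$ for all $j$. The vector $\hat e$ is obtained from $n^{1/2}\kappa+\epsilon$ by a projection independent of $\epsilon$. Applying (F1) conditionally gives
$$\max_j\|\hat\xi_j^\top\hat e\|_2/n=O_p\big[\{R_n+\log(ep)/n\}^{1/2}\big]=o_p(\lambda_2).\tag{D.3}$$

Perturb $(\hat\mu,\hat\beta)$ by a sufficiently small $(d,\delta)$. The penalties between subgroups and on $\mathcal A$ do not change. For the other penalties, use $P(t,\lambda)\ge\lambda t/2$, valid for $t\le a_\lambda\lambda$. The normal equations give $\hat\xi_j^\top\hat e=0$ for $j\in\mathcal A$, and
$$\hat e^\top d=\sum_k|g_k^0|^{-1}\sum_{i<i';\ i,i'\in g_k^0}(\hat e_i-\hat e_{i'})(d_i-d_{i'}).$$
By (D.2) and (D.3), w.h.p. $Q_n$ increases by at least
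$$\frac12\Big\|d+\sum_j\hat\xi_j\delta_j\Big\|_2^2+\frac{\lambda_1}4\sum_k\sum_{i<i';\ i,i'\in g_k^0}|d_i-d_{i'}|+\frac{n\lambda_2}4\sum_{j\notin\mathcal A}\|\delta_j\|_2.$$
Since the oracle design has full rank, this is positive unless $(d,\delta)=0$. □

**Proof of Theorem 4.** By Theorem 1, we may analyse Step 3 of the algorithm with $\mathcal G^0$ in place of $\hat{\mathcal G}$. The pairs are then fixed given the folds, and w.h.p. $N'\ge(0.89n-K)/2\ge n/10$. By (C6), Lemma 4 applies w.h.p. with $s=s_n$.

Write $|\cdot|_*$ for the root mean square over the pairs, $\bar Z$ for the matrix with rows $\bar z_l^\top$, and $\delta=\tilde\theta-\theta^*$. We have $\bar y=\bar Z\theta^*+\bar\kappa+\bar\epsilon$ with $|\bar\kappa|_*^2=O_p(R_n)$.

W.h.p. $|\bar\epsilon|_*\le C$. Conditioning on $\bar\epsilon$ and using (F1), we get $\max_j\|\sum_l\bar\epsilon_l\bar z_{lj}/N'\|_2\le\lambda/2$ w.h.p. for large $A_0$. Comparing the objective at $\tilde\theta$ and $\theta^*$, and using (A.3), gives
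$$\tfrac14|\bar Z\delta|_*^2+\tfrac\lambda2\|\delta\|_{2,1}\le B_*:=|\bar\kappa|_*^2+2\lambda q^{1/2}\|\delta\|_2.$$
Lemma 4(a), Lemma 4(c) with $o_l=0$, and homogeneity give, w.h.p.,
$$c_1\|\delta\|_2\le|\bar Z\delta|_*+\tfrac\lambda2\|\delta\|_{2,1}\le2B_*^{1/2}+B_*.$$
The hypotheses imply $q\lambda^2\to0$ and $R_n\to0$. Hence $\|\delta\|_2^2=O_p(R_n+q\lambda^2)$, and Lemma 4 gives
$$\|h(\tilde\theta)-b\|^2=O_p\{L_n+qs_n^a\log(pn)/n\}=o_p(\lambda_2^2).$$
Now $\hat{\mathcal A}=\{j:\|h_j(\tilde\theta)\|>\lambda_2\}$ and $\min_{j\in\mathcal A}\|b_j\|\gg\lambda_2$. So $\hat{\mathcal A}=\mathcal A$ w.h.p., and Step 4 returns the oracle estimator. □
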